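# Sharp adaptation for inverse problems with general operators and general classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of $Bf$ under Hilbert norm loss from an observation of $Af$ in Gaussian white noise of level $\varepsilon$. The linear maps $A$ and $B$ are arbitrary, and $f$ lies in an unknown member of a scale of star-shaped classes. The scale is assumed to be bounded and nondegenerate, to have nets of polylogarithmic size, and to satisfy a stability condition which, for convex classes, is necessary for adaptation within logarithmic factors. We prove that, among the estimators that adapt within logarithmic factors, one is asymptotically best on all regular classes at once. Regularity means that a modulus of continuity at level $\varepsilon\log\log(1/\varepsilon)$ is negligible. On such classes the best root risk is asymptotically equal to the larger of the root minimax risk and a detection radius. We bound this risk, with leading constants one, through a deterministic extremal problem. As an application, for the Radon transform and every operator with a two-sided Sobolev estimate, a single estimator attains the exact minimax $L_2$-risk on a compact range of Hölder balls and, in dimension at least two, on classes of bounded images of bounded variation. The estimator is assembled from nearly optimal non-adaptive estimators and tests, and is in general not explicit.

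*Mathematics Subject Classification:* 62G05, 62G20, 62C20

*Key words:* Statistical inverse problems – Exact adaptive risk – Modulus of continuity – Oracle inequalities – Tomography

## 1. Introduction

Let $V$ be a real vector space, let $X$ and $H$ be separable Hilbert spaces, and let $A:V\to X$ and $B:V\to H$ be known linear maps. We observe

$$Y=Af+\varepsilon\xi, \tag{1.1}$$

where $f\in V$ is unknown and $\xi$ is a Gaussian white noise on $X$. Thus $Y(v)=(Af,v)+\varepsilon\xi(v)$ is available for each $v\in X$. The problem is to estimate $Bf$ in the norm of $H$. The choice $B=I$ gives global recovery, and a map $B$ of rank one gives estimation of a linear functional.

Suppose that $f$ belongs to some class $\Theta$ from a given scale. One would like an estimator that does not use $\Theta$ and has the best possible risk on each class, including the constant. Results of this kind fall into two groups.

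In the first group, adaptation costs nothing. For direct observations this was shown by Efroimovich and Pinsker (1984) on ellipsoids and by Zhang (2005) on Besov sequence balls. Cavalier and Tsybakov (2002) proved it for operators with polynomially decreasing singular values and ellipsoids aligned with the singular value decomposition (SVD); see also Cavalier, Golubev, Picard and Tsybakov (2002). These proofs depend on knowing the form of an asymptotically minimax estimator, as given for ellipsoids by Pinsker (1980).

In the second group, a logarithmic price is paid. This occurs for linear functionals [Lepski (1990), Brown and Low (1996)] and for some severely ill-posed problems [Tsybakov (2000)]. Exact constants have been found for particular scales [Lepski and Spokoiny (1997), Tsybakov (1998), Klemelä and Tsybakov (2001, 2004), Cavalier, Golubev, Lepski and Tsybakov (2004)].

More general theories give the order of the risk. Cai and Low (2005) describe adaptation for a linear functional over convex classes by a between-class version of the modulus of continuity of Donoho (1994). Juditsky and Nemirovski (2022) treat indirect observations and finite unions of convex sets, with optimality up to logarithmic factors. For adaptive rates in inverse problems see also Johnstone and Paul (2014) and Li and Werner (2023).

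Cavalier and Tsybakov (2002) point out that their method requires the SVD, and they remark that its adaptivity has little to do with ellipsoids. This raises the question of what decides whether sharp adaptation is possible when neither an SVD nor an ellipsoid is present. Under the assumptions of Section 4, and for regular classes, we obtain the answer

$$\text{best adaptive root risk on }\Theta\ \sim\ \max\{\rho(\Theta),\,d(\Theta)\}. \tag{1.2}$$

Here $\rho^2$ is the minimax risk. The quantity $d$ is the distance at which elements of $\Theta$ can be told apart from those of the easier classes, at a significance level given by the ratio of the minimax risks. One estimator attains (1.2) on all regular classes, so there is no trade-off between the constants on different classes.

For convex classes, the right side of (1.2) lies asymptotically between $\max(\rho,\Omega)$ and $\rho+\Omega$, where $\Omega$ is the value of a deterministic extremal problem. The cases $\Omega\ll\rho$ and $\Omega\gg\rho$ give the two kinds of behavior described above. To recognize either case it is enough to know rates of convergence. We therefore obtain sharp adaptation in problems whose minimax constants are unknown, such as tomography on Hölder balls or on images with edges.

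Several ingredients come from earlier work. Splitting the observation by added noise is taken from Nemirovski (2000). Estimators are compared through pairwise tests or linear functionals in Birgé (2006), Goldenshluger (2009) and Juditsky and Nemirovski (2022). Our Lemma 2 is a variant of these methods that keeps the leading constant one and gives each class its own remainder. It uses a symmetric game, as do the maximal lotteries of Fishburn (1984); cf. also Bousquet, Kane and Moran (2019). The maximum in (1.2), in place of a sum, comes from making an arbitrary test almost deterministic (Lemma 3). The Lipschitz property used for this is known from Bakry and Ledoux (1996).

The results have three limitations. The estimator is in general not explicit. Problems with logarithmic rates are typically not regular. Finally, the collection of all monotone ellipsoids, which Cavalier and Tsybakov treat, is too large for our net assumption.

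## 2. Minimax risk, moduli and detection radius

A *class* is a nonempty set $\Theta\subset V$ with $\lambda\Theta\subset\Theta$ for $0\le\lambda\le1$. For an $H$-valued estimator $T$ put

$$R(T,\Theta)=\sup_{f\in\Theta}\big(\mathbf E_f\|T-Bf\|^2\big)^{1/2},\qquad \rho(\Theta)=\inf_T R(T,\Theta),\qquad r(\Theta)=\rho^2(\Theta).$$

Dependence on $\varepsilon$ is usually suppressed. Estimators may be randomized, since averaging over the randomization does not increase the risk. A *test* is a statistic with values in $[0,1]$, and $\Phi$ is the standard normal distribution function.

A *scale* is a family $\mathcal F$ of classes on which $\rho$ is finite and bounded away from zero. An estimator $T$ is *$N$-adaptive* on $\mathcal F$ if

$$R(T,\Theta)\le N\rho(\Theta)\quad\text{for all }\Theta\in\mathcal F .$$

It is *log-adaptive* if this holds with $N=\log^C(1/\varepsilon)$ for some $C$ and all small $\varepsilon$.

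The between-class modulus is

$$\omega(\Theta,\Theta',t)=\sup\big\{\|B(f-f')\|:\ f\in\operatorname{conv}\Theta,\ f'\in\operatorname{conv}\Theta',\ \|A(f-f')\|\le t\varepsilon\big\}.$$

With both suprema taken over $\Theta'\in\mathcal F$ such that $r(\Theta')\le r(\Theta)$, define

$$W(\Theta,t)=\sup_{\Theta'}\omega(\Theta,\Theta',t),\qquad 
\Omega(\Theta)=\sup_{\Theta'}\omega\Big(\Theta,\Theta',\sqrt{2\log\frac{r(\Theta)}{r(\Theta')}}\Big).$$

Since classes are star-shaped,

$$W(\Theta,t)\le tW(\Theta,1),\qquad t\ge1. \tag{2.1}$$

For $N\ge2$, the *detection radius* $d(\Theta,N)$ is the infimum of the numbers $d>0$ such that, for every center $z\in H$, some test $\varphi$ satisfies

$$\mathbf E_f\varphi\le N\,\frac{r(\Theta')}{r(\Theta)}\qquad\text{if } f\in\Theta'\in\mathcal F,\quad \|Bf-z\|\le\rho(\Theta)/N, \tag{2.2}$$

$$\mathbf E_f\varphi\ge 1/2\qquad\text{if } f\in\Theta,\quad \|Bf-z\|\ge d. \tag{2.3}$$

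It is non-increasing in $N$. It is a separation radius in the sense of minimax testing [see Ingster, Sapatinas and Suslina (2012)], with a level that depends on the null class.

We shall often *split* the observation. Let $\lambda,\mu>0$ with $\lambda^2+\mu^2=1$, and let $\xi'$ be an independent white noise. Then

$$Y_1=\lambda Y+\varepsilon\mu\xi',\qquad Y_2=\mu Y-\varepsilon\lambda\xi' \tag{2.4}$$

are independent observations from (1.1), with signals $\lambda f$ and $\mu f$. For every estimator $T$ and every class $\Theta$,

$$R\big(\lambda^{-1}T(Y_1),\Theta\big)\le\lambda^{-1}R(T,\Theta). \tag{2.5}$$

## 3. Construction of the estimator and oracle inequalities

The results of this section are non-asymptotic, and they are proved in Section 6. Throughout, $0<\delta\le1/2$, and $C_\delta$ denotes sufficiently large constants that depend only on $\delta$.

The construction has two stages. First, for each class, a nearly minimax estimator is shrunk towards a rough adaptive estimator, with a weight obtained by smoothing a test. Second, the resulting estimators are averaged, with weights that solve a matrix game. We begin with the second stage, which applies to arbitrary candidates.

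**Proposition 1.** *Let $\mathcal F=\{\Theta_1,\dots,\Theta_M\}$ and $N\ge\max(M,2)$, and let $T_1,\dots,T_M$ be $N$-adaptive. Suppose that $w_1,\dots,w_M\ge0$ satisfy*

$$\omega(\Theta_m,\Theta_l,t)\le w_m+w_l\quad\text{for all }m,l, \tag{3.1}$$

*for some $t\ge C_\delta\sqrt{\log N}$. Then there is an estimator $\hat T$ such that*

$$R(\hat T,\Theta_m)\le(1+\delta)R(T_m,\Theta_m)+2w_m,\qquad m=1,\dots,M.$$

Condition (3.1) always holds with $w_m=W(\Theta_m,t)$.

The next two propositions determine how well a roughly adaptive estimator can perform on one prescribed class. The scale may be infinite.

**Proposition 2.** *If $T$ is $N_0$-adaptive and $N\ge C_\delta N_0^2$, then for every $\Theta\in\mathcal F$*

$$\max\{\rho(\Theta),d(\Theta,N)\}\le(1+\delta)R(T,\Theta).$$

**Proposition 3.** *Suppose that an $N$-adaptive estimator exists, $N\ge2$. Then for every $\Theta\in\mathcal F$ there is an $N^{C_\delta}$-adaptive estimator $T$ with*

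$$R(T,\Theta)\le(1+\delta)\max\{\rho(\Theta),d(\Theta,N)\}.$$

Finally, we compare the detection radius with the deterministic quantity $\Omega$.

**Proposition 4.** *(i) If $\mathcal F$ has $M$ elements and $N\ge(2M)^{C_\delta}$, then*

$$d(\Theta,N)\le(1+\delta)\big(\rho(\Theta)+\Omega(\Theta)\big).$$

*(ii) If $\mathcal F$ is any scale of convex classes and $N\ge2$, then*

$$\Omega(\Theta)\le\max\big\{(1+\delta)d(\Theta,N),\ W(\Theta,C_\delta\sqrt{\log N})\big\}.$$

## 4. Sharp adaptation

We now fix a scale $\mathcal F$ and let $\varepsilon\to0$. Put $U=\{e\in V:\|Ae\|\le1,\ \|Be\|\le1\}$. The following conditions are to hold for small $\varepsilon$, with constants independent of $\Theta$ and $\varepsilon$.

**(A1)** *For all $\Theta\in\mathcal F$ we have $\sup_{f\in\Theta}\|Bf\|\le C_0$ and $\rho(\Theta)\ge c_0\varepsilon$, where $c_0>0$.*

**(A2)** *There are numbers $\lambda_\varepsilon\in(0,1)$ tending to $1$ and subfamilies $\mathcal F_\varepsilon\subset\mathcal F$ with at most $\log^C(1/\varepsilon)$ elements, such that every $\Theta\in\mathcal F$ has a representative $\Theta^\circ\in\mathcal F_\varepsilon$ with*

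$$\lambda_\varepsilon\Theta\subset\Theta^\circ+\varepsilon^4U,\qquad\lambda_\varepsilon\Theta^\circ\subset\Theta+\varepsilon^4U .$$

**(A3)** *For all $\Theta\in\mathcal F$ we have $W(\Theta,1)\le\log^C(1/\varepsilon)\,\rho(\Theta)$.*

Assumption (A2) is designed for scales with finitely many real parameters, such as smoothness and radius. To interpret (A3), recall the two-point bound: if $\|A(f-f')\|\le\varepsilon$, every estimator has root risk at least $c\|B(f-f')\|$ at $f$ or at $f'$, with an absolute constant $c>0$. Hence, for convex classes, (A3) is necessary for the existence of a log-adaptive estimator. For nested convex classes it holds automatically.

Set

$$\ell=\log\log(1/\varepsilon),\qquad N_\varepsilon=\exp(\ell^{3/2}),\qquad d(\Theta)=d(\Theta,N_\varepsilon),\qquad \rho^*(\Theta)=\max\{\rho(\Theta),d(\Theta)\}.$$

Thus $N_\varepsilon$ eventually exceeds every power of $\log(1/\varepsilon)$, while $\sqrt{\log N_\varepsilon}=o(\ell)$.

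**Theorem 1.** *Assume (A1)–(A3). The following relations hold uniformly in $\Theta\in\mathcal F$ as $\varepsilon\to0$.*

*(i) Every log-adaptive estimator $T$ satisfies*

$$R(T,\Theta)\ge(1-o(1))\,\rho^*(\Theta).$$

*(ii) There is a log-adaptive estimator $T^*$ such that*

$$R(T^*,\Theta)\le(1+o(1))\,\rho^*(\Theta)+3W(\Theta,\ell).$$

*(iii) We have $\rho^*(\Theta)\le(1+o(1))(\rho(\Theta)+\Omega(\Theta))$. If the classes are convex, then also*

$$\rho^*(\Theta)\ge(1-o(1))\,\Omega(\Theta)-W(\Theta,\ell).$$

The proof is given in Section 6. Call $\Theta$ *regular* if $W(\Theta,\ell)=o(\rho^*(\Theta))$. The two corollaries below are immediate.

**Corollary 1.** *Assume (A1)–(A3). For every regular $\Theta$ and every log-adaptive $T$,*

$$R(T^*,\Theta)\sim\rho^*(\Theta),\qquad \limsup_{\varepsilon\to0}\frac{R(T^*,\Theta)}{R(T,\Theta)}\le1 .$$

*If the classes are regular uniformly over $\mathcal F$, then an estimator with $\sup_\Theta R(T,\Theta)/\rho(\Theta)\to1$ exists if and only if*

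$$\limsup_{\varepsilon\to0}\ \sup_{\Theta\in\mathcal F}\ d(\Theta)/\rho(\Theta)\le1 .$$

**Corollary 2.** *Assume (A1)–(A3).*

*(a) If $\Omega(\Theta)+W(\Theta,\ell)=o(\rho(\Theta))$, then $R(T^*,\Theta)\sim\rho(\Theta)$. The conclusion is uniform in $\Theta$ if the hypothesis is.*

*(b) If the classes are convex and $\rho(\Theta)+W(\Theta,\ell)=o(\Omega(\Theta))$, then $\Theta$ is regular and $R(T^*,\Theta)\sim\rho^*(\Theta)\sim\Omega(\Theta)$.*

*Remark 1.* Regularity follows from stability of Hölder type. Let the classes be convex, and suppose that for some $a>0$ and all $1\le t\le\log(1/\varepsilon)$,

$$W(\Theta,t)\le C(t\varepsilon)^a,\qquad \sup\{\|Bf\|:f\in\Theta,\ \|Af\|\le t\varepsilon\}\ge c(t\varepsilon)^a .$$

If the scale contains a class with $r(\Theta')\le\varepsilon^{c}r(\Theta)$, then $\Omega(\Theta)\ge c'(\varepsilon\sqrt{\log(1/\varepsilon)})^a$. By Theorem 1(iii), $\Theta$ is regular.

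*Remark 2.* The remainder in Theorem 1(ii) cannot be dropped. Let $V=H=\mathbb R$, $A=0$, $B=I$ and $\mathcal F=\{[0,1],[-1,0]\}$. Then $\rho^*=1/2$ on both classes, but every estimator has root risk at least $1$ on one of them.

## 5. Examples

Let $D$ be the closed unit ball in $\mathbb R^n$. All signals in this section are functions on $\mathbb R^n$ that vanish outside $D$. We assume that for some $\beta\ge0$

$$c\|f\|_{-\beta}\le\|Af\|\le C\|f\|_{-\beta},\qquad \|f\|^2_{-\beta}=\int(1+|\zeta|^2)^{-\beta}|\hat f(\zeta)|^2d\zeta. \tag{5.1}$$

This holds for convolution with a kernel whose Fourier transform has modulus of order $(1+|\zeta|)^{-\beta}$. It holds for the Radon transform into $L_2(S^{n-1}\times\mathbb R)$ with $\beta=(n-1)/2$ [Natterer (1986), Theorem II.5.1]. Nothing else is assumed about $A$.

For $s=k+\alpha$, with an integer $k\ge0$ and $0<\alpha\le1$, the Hölder ball $\Sigma(s,L)$ consists of the signals $f\in C^k(\mathbb R^n)$ whose partial derivatives $F$ of order $k$ satisfy $|F(x)-F(y)|\le L|x-y|^\alpha$. Fix $0<s_0<s_1$ and $0<L_0<L_1$, and write

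$$\nu(s)=\frac{s}{s+\beta+n/2}.$$

### 5.1. Deconvolution and tomography under $L_2$-loss

Let $V=H=L_2(D)$ and $B=I$. Besides Hölder balls we allow any bounded class $K\subset L_2(D)$ such that, for some $\sigma>0$ and $a<\sigma/(\sigma+\beta)$,

$$\sup_{f\in K}\int_{|\zeta|>\Lambda}|\hat f|^2\le C\Lambda^{-2\sigma}\quad(\Lambda\ge1),\qquad \rho(K)\ge c\,\varepsilon^{a}. \tag{5.2}$$

**Theorem 2.** *Assume (5.1). Let $\mathcal F$ consist of the classes $\Sigma(s,L)$ and $LK$, where $s\in[s_0,s_1]$, $L\in[L_0,L_1]$, and $K$ runs through a finite list of bounded classes satisfying (5.2). Then*

$$\lim_{\varepsilon\to0}\ \sup_{\Theta\in\mathcal F}\ \frac{\sup_{f\in\Theta}\mathbf E_f\|T^*-f\|^2}{r(\Theta)}=1 .$$

*Each of the following classes satisfies (5.2):*

*(a) $\{f:|f|\le1,\ \mathrm{TV}(f)\le1\}$, where $\mathrm{TV}$ is the total variation and $n\ge2$;*

*(b) the functions $b\,I\{x\in[-1/n,1/n]^n:\ x_n\le g(x_1,\dots,x_{n-1})\}$ with $|b|\le1$ and $\|g\|_{C^\gamma}\le1$, where $n\ge2$, $\gamma\ge1$ and $\beta\le1/2$;*

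*(c) the unit ball of $B^s_{p,q}$ or $W^{s,p}$ in any equivalent norm, where $1\le p,q\le\infty$ and $s>(2\beta+n)(1/p-1/2)_+$.*

Planar tomography has $n=2$ and $\beta=1/2$, so all three cases apply to it. The classes in (b) are boundary fragments in the sense of Korostelev and Tsybakov (1993), and they are not convex.

### 5.2. Estimation at a point

Now let $V$ be the space of continuous signals and $Bf=f(0)$.

**Theorem 3.** *Assume (5.1), and let $\mathcal F=\{\Sigma(s,L):s\in[s_0,s_1],\ L\in[L_0,L_1]\}$. For every $\Theta=\Sigma(s,L)\in\mathcal F$ with $s<s_1$ and every log-adaptive $T$,*

$$\lim_{\varepsilon\to0}\frac{R(T^*,\Theta)}{\Omega(\Theta)}=1\le\liminf_{\varepsilon\to0}\frac{R(T,\Theta)}{\Omega(\Theta)} .$$

*Moreover, $\Omega(\Theta)\asymp(\varepsilon\sqrt{\log(1/\varepsilon)})^{\nu(s)}$.*

Thus the exact adaptive risk is given by the extremal problem $\Omega$, without any homogeneity or translation invariance of $A$.

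## 6. Proofs

We use Lemmas 1–5 from the Appendix. When $\Theta$ and $\Theta'$ are fixed, we write $\rho,r$ and $\rho',r'$ for their minimax quantities. It suffices to prove the propositions with $1+O(\delta)$ in place of $1+\delta$. To avoid questions of measurability, preliminary estimators are rounded to a countable dense subset of $H$, with an arbitrarily small error.

*Proof of Proposition 1.* Split $Y$ with $\lambda^{-1}=1+\delta/3$, and let $g_l$ be a rounded version of $\lambda^{-1}T_l(Y_1)$. By (2.5) we may assume that

$$R(g_l,\Theta_m)\le(1+\delta/2)R(T_l,\Theta_m)\le2N\rho(\Theta_m)\quad\text{for all }l,m.$$

Conditionally on $Y_1$, apply Lemma 2 to the points $g_l$, the sets $\operatorname{conv}\Theta_l$ and the observation $Y_2/\mu$. This observation has signal $f$ and noise level $\varepsilon/\mu$, so $t$ is replaced by $\mu t$. The resulting $\hat T$ lies in the convex hull of the $g_l$. Hence, for $f\in\Theta_m$,

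$$\|\hat T-Bf\|\le\|g_m-Bf\|+2w_m+I(\mathcal E)\max_l\|g_l-Bf\|,$$

where the event $\mathcal E$ satisfies $\mathbf P_f(\mathcal E\mid Y_1)\le Me^{-\mu^2t^2/8}$. The root mean square of the last term is at most $2MNe^{-\mu^2t^2/16}\rho(\Theta_m)$. If $C_\delta$ is large, this does not exceed $\delta\rho(\Theta_m)/2$. Minkowski's inequality completes the proof. □

*Proof of Proposition 2.* Write $R=R(T,\Theta)$, so that $R\ge\rho$. Given $z$, put $\varphi=I\{\|T-z\|>2\delta\rho\}$.

If $f\in\Theta'$ and $\|Bf-z\|\le\delta\rho$, Chebyshev's inequality gives $\mathbf E_f\varphi\le N_0^2\delta^{-2}r'/r$. Thus (2.2) holds with $N_0^2\delta^{-2}$ in place of $N$.

If $f\in\Theta$ and $\|Bf-z\|\ge(1+3\delta)R$, then $\varphi=0$ implies $\|T-Bf\|\ge(1+\delta)R$. Hence $\mathbf E_f\varphi\ge1-(1+\delta)^{-2}\ge\delta$. It remains to apply Lemma 4. □

*Proof of Proposition 3.* We may assume that $d(\Theta,N)<\infty$. Fix $d>d(\Theta,N)$, split $Y$ with $\lambda^{-2}=1+\delta$, and put $m=\lambda^{-2}\max(\rho,d)$.

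**The estimator.** Apply Lemma 5 to an $N$-adaptive estimator, evaluate the result at $Y_2$, divide by $\mu$ and round. This gives a pilot estimator $h=h(Y_2)$ whose error $\Delta=\|h-Bf\|$ satisfies

$$(\mathbf E_f\Delta^4)^{1/4}\le N_1\rho(\Theta'),\qquad f\in\Theta'\in\mathcal F,\qquad N_1=3N/\mu. \tag{6.1}$$

By (2.5) there is an estimator $g=g(Y_1)$ with $R(g,\Theta)\le\lambda^{-2}\rho$. Let $\bar g$ be its projection onto the ball with center $h$ and radius $\Lambda\rho$, where $\Lambda=N_1^2/\delta$.

Given $h$, take a test satisfying (2.2)–(2.3) with center $z=\lambda^2h$. Apply Lemma 3 to it, with $N_2=(\Lambda/\delta)^2$ in place of $N$, and evaluate the new test at $Y_1$. Call the result $\kappa$. The signal in $Y_1$ is $\lambda f$, so the conclusions of Lemma 3 involve the original test at the signal $\lambda^2f$. Define

$$T=h+\kappa(\bar g-h).$$

**Bound on the other classes.** Let $f\in\Theta'$. If $\Delta\le\rho/N$, then (2.2) applies to $\lambda^2f$. By (6.1) and Lemma 3(a),

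$$\mathbf P_f(\kappa>0)\le\big(N^2N_1^2+NN_2^{C_\delta}\big)\,r'/r.$$

Since $\|T-Bf\|\le\Delta+\Lambda\rho\,I\{\kappa>0\}$, the estimator $T$ is $N^{C_\delta}$-adaptive.

**Bound on $\Theta$.** Let $f\in\Theta$ and condition on $Y_2$. We define a number $k\in[0,1]$ and an event $\mathcal E$ according to two cases.

**1°.** If $\lambda^2\Delta<d$, let $k$ be the number provided by Lemma 3(b), and $\mathcal E=\{|\kappa-k|>\delta\}$. In this case $\Delta\le m$.

**2°.** If $\lambda^2\Delta\ge d$, let $k=1$ and $\mathcal E=\{\kappa<1\}$. In this case (2.3) holds for $\lambda^2f$, so Lemma 3(c) applies.

In both cases $\mathbf P_f(\mathcal E\mid Y_2)\le1/N_2$. By the properties of projections,

$$\|\bar g-Bf\|\le\|g-Bf\|+(\Delta-\Lambda\rho)_+,\qquad \|\bar g-h\|\le\min\{\Lambda\rho,\ \Delta+\|g-Bf\|\}.$$

Write $T=(1-k)h+k\bar g+(\kappa-k)(\bar g-h)$. Then

$$\|T-Bf\|\le\big[(1-k)m+k\|g-Bf\|\big]+(\Delta-\Lambda\rho)_++\delta\big(m+\|g-Bf\|\big)+\Lambda\rho\,I(\mathcal E).$$

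We bound the root mean squares of the four terms. The first is at most $m$, because $k$ depends only on $Y_2$ and is therefore independent of $g$. The second is at most $\delta\rho$, by (6.1) and the inequality $(\Delta-\Lambda\rho)_+\le\Delta^2/(\Lambda\rho)$. The last two are at most $2\delta m$ and $\delta\rho$. Thus $R(T,\Theta)\le(1+4\delta)m$, and we conclude by taking $d$ close to $d(\Theta,N)$. □

*Proof of Proposition 4.* (i) We may assume that $\Omega=\Omega(\Theta)<\infty$. Put $\bar\Omega=\Omega+\delta\rho$ and $N_0=(2M)^{1/\delta^2}$, and note that $N_0\ge1/\delta$. Split $Y$ with

$$\lambda^2=\rho/(\rho+\bar\Omega),\qquad\mu^2=\bar\Omega/(\rho+\bar\Omega).$$

Take a rounded estimator $g=g(Y_1)$ with $R(g,\Theta)\le(1+\delta)\rho/\lambda$. Given $z$, let $u$ be a unit vector such that $g-z=\|g-z\|u$. Set

$$b_1=(1+\delta)^2\rho/\lambda,\qquad b_2=(1+\delta)\bar\Omega/\mu .$$

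Then $b_1^2+b_2^2\le(1+\delta)^4(\rho+\bar\Omega)^2$.

For each $\Theta'$ with $r/r'>N_0$, put $x=\sqrt{2\log(r/r')}$ and consider the convex sets

$$E_0=\{f\in\operatorname{conv}\Theta':(u,Bf-z)\le\delta\rho\},\qquad E_1=\{f\in\operatorname{conv}\Theta:(u,Bf-z)>b_2\}.$$

If $f_i\in E_i$, then $\|B(f_1-f_0)\|>(1+\delta)\Omega/\mu$. Applying the definition of $\Omega$ to the pair $\mu f_i/(1+\delta)$, we get $\|\mu A(f_1-f_0)\|>(1+\delta)x\varepsilon$. By Lemma 1 there is a test based on $Y_2$ whose error probability is at most $\Phi(-x)\le r'/r$ on $E_0$, and at most $\Phi(-\delta x)\le N_0^{-\delta^2}=1/(2M)$ on $E_1$.

Let $\varphi$ be the product of these tests. It satisfies (2.2) with $N_0$ in place of $N$, since that condition is void for the remaining classes.

Now let $f\in\Theta$ with $\|Bf-z\|^2>b_1^2+b_2^2$. With probability at least $1-(1+\delta)^{-2}\ge\delta$ we have $\|g-Bf\|\le b_1$. On this event

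$$b_2^2<\|Bf-z\|^2-\|Bf-g\|^2=2\|g-z\|\,(u,Bf-z)-\|g-z\|^2\le(u,Bf-z)_+^2,$$

so that $f\in E_1$. Hence $\mathbf E_f\varphi\ge\delta/2$, and Lemma 4 gives (i).

(ii) Let $\lambda=1/(1+\delta)$. Take $f\in\Theta$ and $f'\in\Theta'$ with $r'\le r$ and $\|A(f-f')\|\le x\varepsilon$, where $x=\sqrt{2\log(r/r')}$. If $x\le C_\delta\sqrt{\log N}$, then $\|B(f-f')\|\le W(\Theta,C_\delta\sqrt{\log N})$.

Otherwise, suppose that $\lambda\|B(f-f')\|>d(\Theta,N)$. Taking the center $z=\lambda Bf'$, we obtain a test with $\mathbf E_{\lambda f'}\varphi\le Ne^{-x^2/2}$ and $\mathbf E_{\lambda f}\varphi\ge1/2$. By the Neyman–Pearson lemma, the second inequality implies $\mathbf E_{\lambda f'}\varphi\ge\Phi(-\lambda x)$. But $\Phi(-\lambda x)>Ne^{-x^2/2}$ for $x>C_\delta\sqrt{\log N}$, which is a contradiction. □

*Proof of Theorem 1.* Write $\lambda=\lambda_\varepsilon$, and let each member of $\mathcal F_\varepsilon$ be its own representative.

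**Passing to the net.** For an estimator $T$, let $\bar T$ be its projection onto the ball of radius $C_0$ centered at zero, and put $T^\sharp=\lambda^{-1}\bar T(Y_1)$. If $f\in\Theta$, then $\lambda f=f^\circ+e$ with $f^\circ\in\Theta^\circ$ and $e\in\varepsilon^4U$. The total variation distance between $\mathbf P_{\lambda f}$ and $\mathbf P_{f^\circ}$ is at most $\varepsilon^3$. By (A1),

$$R(T^\sharp,\Theta)\le\lambda^{-1}\big(R(T,\Theta^\circ)+\varepsilon^4+2C_0\varepsilon^{3/2}\big)\le(1+o(1))R(T,\Theta^\circ), \tag{6.2}$$

uniformly in $T$ and $\Theta$. The same bound holds with $\Theta$ and $\Theta^\circ$ exchanged. In particular, $\rho(\Theta)/\rho(\Theta^\circ)\to1$ uniformly.

**A log-adaptive estimator exists.** Let $\mathcal F_\varepsilon=\{\Theta_1^\circ,\dots,\Theta_M^\circ\}$. Choose estimators $T_m$, bounded in norm by $C_0$, with $R(T_m,\Theta_m^\circ)\le2\rho(\Theta_m^\circ)$. By (A1) they are $(C/\varepsilon)$-adaptive. Apply Proposition 1 with $\delta=1/2$, $t=C\sqrt{\log(1/\varepsilon)}$ and $w_m=W(\Theta_m^\circ,t)$. By (2.1), (A3) and (6.2), the estimator $T_0=\hat T^\sharp$ is log-adaptive on $\mathcal F$.

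**Proof of (i).** For each fixed $\delta$, Proposition 2 applies with $N=N_\varepsilon$ when $\varepsilon$ is small.

**Proof of (ii).** Fix $\delta$. Let $\mathcal G_m$ be the set of classes represented by $\Theta_m^\circ$, and choose $\Theta_m\in\mathcal G_m$ with $\rho^*(\Theta_m)\le(1+\delta)\inf_{\mathcal G_m}\rho^*$. Since $T_0$ is $N_\varepsilon$-adaptive, Proposition 3 gives $N_\varepsilon^{C_\delta}$-adaptive estimators $S_m$ with $R(S_m,\Theta_m)\le(1+\delta)\rho^*(\Theta_m)$. By (6.2), the $S_m^\sharp$ are $2N_\varepsilon^{C_\delta}$-adaptive on $\mathcal F_\varepsilon$, and

$$R(S_m^\sharp,\Theta_m^\circ)\le(1+o(1))(1+\delta)^2\inf_{\mathcal G_m}\rho^* .$$

Put

$$w_m=\lambda^{-1}\Big(\inf_{\Theta\in\mathcal G_m}W(\Theta,\ell)+\varepsilon^4\Big).$$

These numbers satisfy (3.1) on $\mathcal F_\varepsilon$ with $t=\ell-1$. Indeed, $U$ is convex, so the inclusions in (A2) extend to convex hulls. For any $\Theta\in\mathcal G_m$ and $\Theta'\in\mathcal G_l$ this gives

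$$\lambda\,\omega(\Theta_m^\circ,\Theta_l^\circ,\ell-1)\le\omega(\Theta,\Theta',\ell)+2\varepsilon^4\le W(\Theta,\ell)+W(\Theta',\ell)+2\varepsilon^4 .$$

As $\sqrt{\log N_\varepsilon}=o(\ell)$, Proposition 1 applies to the $S_m^\sharp$ for small $\varepsilon$. Let $\hat T$ be the resulting estimator and $T^*=\hat T^\sharp$. By (6.2) and (A1),

$$R(T^*,\Theta)\le(1+o(1))\big[(1+\delta)^3\rho^*(\Theta)+2W(\Theta,\ell)\big].$$

Letting $\delta\to0$ sufficiently slowly gives the required bound. The estimator $T^*$ is log-adaptive, because $\rho^*(\Theta)\le2R(T_0,\Theta)$ by (i), and $W(\Theta,\ell)$ is controlled by (2.1) and (A3).

**Proof of (iii).** The lower bound follows from Proposition 4(ii).

For the upper bound, apply Proposition 4(i) to the finite scale $\mathcal F_\varepsilon\cup\{\Theta\}$ with $N=N_\varepsilon/4$. The value of $\Omega(\Theta)$ for this scale does not exceed its value for $\mathcal F$. Fix $d>(1+\delta)(\rho+\Omega)$. Given $z$, let $\varphi$ be the resulting test with center $\lambda z$, and consider $\varphi(Y_1)$. Its power is at least $1/2$ for $f\in\Theta$ with $\|Bf-z\|\ge d/\lambda$.

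Let $f\in\Theta'\in\mathcal F$ with $\|Bf-z\|\le\rho/N_\varepsilon$. Write $\lambda f=f^\circ+e$ with $f^\circ\in(\Theta')^\circ$ and $e\in\varepsilon^4U$. Then $\|Bf^\circ-\lambda z\|\le\rho/N_\varepsilon+\varepsilon^4\le\rho/N$. Since $r'/r\ge c\varepsilon^2$ by (A1),

$$\mathbf E_f\varphi(Y_1)\le2Nr'/r+\varepsilon^3\le N_\varepsilon r'/r .$$

Thus $d(\Theta)\le d/\lambda$, which proves (iii). □

*Proof of Theorem 2.* **Lower bounds on the risks.** We use Assouad's lemma [Tsybakov (2009), Section 2.7] in the following form. Suppose that $\psi_1,\dots,\psi_J$ have disjoint supports, that $\|A\psi_j\|\le C\varepsilon$, and that $f_0+\sum_j\tau_j\psi_j\in\Theta$ for all $\tau\in\{0,1\}^J$. Then $r(\Theta)\ge c\sum_j\|\psi_j\|^2$.

Fix $\psi\in C_c^\infty(\mathbb R^n)$ supported in $D$, with $\psi(0)=1$ and vanishing moments of all orders up to $\beta+1$. By (5.1), a translate of $\psi(\cdot/h)$ supported in $D$ has an image under $A$ of norm at most $Ch^{\beta+n/2}$.

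For $\Sigma(s,L)$, take $J\asymp h^{-n}$ such bumps of height $ch^s$, with $h^{s+\beta+n/2}=\varepsilon$. This gives $\rho\ge c\varepsilon^{\nu(s)}$. The derivatives $F$ of order $k$ satisfy $\|F(\cdot+y)-F\|_2\le C|y|^\alpha$. Squaring, averaging over $|y|\le1/\Lambda$ and using Plancherel's theorem yields the first part of (5.2) with $\sigma=s$. So the Hölder balls satisfy (5.2) uniformly, and $s/(s+\beta)-\nu(s)$ is bounded away from zero.

In cases (a) and (b) we have $\|f(\cdot+y)-f\|_2^2\le2\|f\|_\infty\mathrm{TV}(f)|y|\le C|y|$. Hence $\sigma=1/2$, and we need $a<1/(2\beta+1)$.

For (a), take $J\asymp h^{1-n}$ bumps of height $c$, with $h^{\beta+n/2}=\varepsilon$. Then $r\ge ch$, so $a=1/(2\beta+n)$.

For (b), add to $g=0$ disjoint non-negative bumps of width $h$ and height $ch^\gamma$, with $J\asymp h^{1-n}$. Let $\psi_j$ be the indicators of the added regions. For $0\le\beta'\le\beta$ with $\beta'<1/2$, the bound $(1+|\zeta|^2)^{-\beta}\le|\zeta_n|^{-2\beta'}$ gives

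$$\|\psi_j\|_{-\beta}^2\le Ch^{n-1+\gamma(1+2\beta')}.$$

Choose $h$ so that this power of $h$ equals $\varepsilon^2$. Then $r\ge ch^\gamma$, so $a=1/(1+2\beta'+(n-1)/\gamma)$. This suffices when $\beta'$ is close to $\beta$.

In case (c), the standard embeddings allow any positive $\sigma<\sigma_0=s-n(1/p-1/2)_+$. The class contains a Hölder ball of every order $s'>s$, which allows $a=\nu(s')$. The condition on $s$ gives $\sigma_0>0$ and $\nu(s)<\sigma_0/(\sigma_0+\beta)$, as required.

By (2.5), $\rho(LK)\ge\min(1,L)\rho(K)$. Hence (5.2) holds uniformly on $\mathcal F$, and (A1) follows.

**The moduli.** Let $\sigma_*$ be the smaller of the indices $\sigma$ of $\Theta$ and $\Theta'$. Separating the frequencies below and above $\Lambda$, we get from (5.1) and (5.2), for $t\varepsilon\le1$,

$$\omega(\Theta,\Theta',t)\le C\inf_{\Lambda\ge1}\big(\Lambda^\beta t\varepsilon+\Lambda^{-\sigma_*}\big)\le C(t\varepsilon)^{\sigma_*/(\sigma_*+\beta)} .$$

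For $t=\log(1/\varepsilon)$ the right side is at most $\varepsilon^c\max(\rho,\rho')$, with some $c>0$. Thus $W(\Theta,\log(1/\varepsilon))\le\varepsilon^c\rho(\Theta)$. By (A1), $\Omega(\Theta)\le W(\Theta,C\sqrt{\log(1/\varepsilon)})$. This proves (A3) and the hypothesis of Corollary 2(a), uniformly on $\mathcal F$.

**The net.** Discretize $L$ and, for each $k$, the parameter $\alpha$, with mesh $\log^{-2}(1/\varepsilon)$. A change of $L$ is a dilation, so only $\alpha$ needs attention.

Let $f\in\Sigma(k+\alpha,L)$, and let $\alpha'\in(0,1]$ with $|\alpha-\alpha'|\le\log^{-2}(1/\varepsilon)$. Let $g$ be the convolution of $f$ with a smooth probability kernel of radius $h=\varepsilon^{5/\min(s_0,1)}$, and put $\tau=h^3$. A derivative $F$ of $g$ of order $k$ satisfies $|F(x)-F(y)|\le L|x-y|^\alpha$, and its second derivatives are $O(h^{-2})$. Comparing a directional derivative with a difference quotient of step $\tau$ gives

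$$|\nabla F|\le L\tau^{\alpha-1}+C\tau h^{-2}=(1+o(1))L\tau^{\alpha-1}.$$

We claim that $|F(x)-F(y)|\le(1+o(1))L|x-y|^{\alpha'}$ for all $x,y$. Note that $v^{\alpha-\alpha'}\to1$ uniformly for $\tau\le v\le3$. For $|x-y|\le\tau$ the claim follows from the gradient bound, and for $\tau\le|x-y|\le3$ from the Hölder bound. For $|x-y|>3$, one of the two values is zero and $|F|\le3^\alpha L$.

The function $g((1+h)\,\cdot)$ therefore belongs to $\Sigma(k+\alpha',(1+o(1))L)$. It differs from $f$ by $O(\varepsilon^5)$ in the supremum norm. The argument is symmetric in $\alpha$ and $\alpha'$, so (A2) holds. Corollary 2(a) now gives the theorem. □

*Proof of Theorem 3.* The preceding approximation was in the supremum norm, so (A2) holds here too.

Take a smooth kernel $k_h$ of radius $h\le1$, with integral one and vanishing moments of orders $1,\dots,\lceil s_1\rceil$. Then $|f(0)-(f,k_h)|\le Ch^s$ on $\Sigma(s,L)$. By (5.1), $|(f,k_h)|\le Ch^{-\beta-n/2}\|Af\|$ for all $f\in V$. Hence $(f,k_h)=(Af,v_h)$ for some $v_h\in X$ with $\|v_h\|\le Ch^{-\beta-n/2}$. The estimator $Y(v_h)$ shows that $\rho\le C\varepsilon^{\nu(s)}$.

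For $1\le t\le1/\varepsilon$, a single bump $f=ch^s\psi(\cdot/h)$ with $h^{s+\beta+n/2}=t\varepsilon$ satisfies

$$f\in\Sigma(s,L),\qquad \|Af\|\le t\varepsilon,\qquad f(0)\ge c(t\varepsilon)^{\nu(s)}. \tag{6.3}$$

By the two-point bound, $\rho\asymp\varepsilon^{\nu(s)}$ uniformly, and (A1) holds.

If $\Theta'=\Sigma(s',L')$ has $\rho'\le\rho$, then $\nu(s')\ge\nu(s)-C/\log(1/\varepsilon)$. The two kernel inequalities give $\omega(\Theta,\Theta',t)\le C(t\varepsilon)^{\min(\nu(s),\nu(s'))}$, and therefore $W(\Theta,t)\le C(t\varepsilon)^{\nu(s)}$. This proves (A3) and the upper bound on $\Omega$.

For the lower bound on $\Omega$, use (6.3) with $\Theta'=\Sigma(s_1,L_0)$ and $f'=0$. Here $\log(r/r')\ge c\log(1/\varepsilon)$, because $s<s_1$. Consequently $\rho+W(\Theta,\ell)=o(\Omega)$, and the theorem follows from Corollary 2(b) and Theorem 1(i). □

## Appendix

We identify $Y$ and $\xi$ with their sequences of coordinates in an orthonormal basis of $X$. Two standard facts about Gaussian measures are used.

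*Concentration* [Bogachev (1998), Section 4.5]. If $S$ is measurable and $|S(x+v)-S(x)|\le K\|v\|$ for all $x$ and all $v\in\ell_2$, then a median $s$ of $S(\xi)$ satisfies

$$\mathbf P(|S(\xi)-s|>u)\le e^{-u^2/(2K^2)},\qquad u>0.$$

*Hypercontractivity* [Nelson (1973)]. If $\lambda^2+\mu^2=1$ and $q=1+\lambda^{-2}$, then the $L_q$-norm of $\mathbf E[F(\lambda\xi+\mu\xi')\mid\xi]$ does not exceed the $L_2$-norm of $F(\xi)$.

**Lemma 1.** *Let $E\subset V$ be convex, with $\|Ae\|>x\varepsilon>0$ on $E$. Then some unit vector $v$ satisfies $(v,Ae)\ge x\varepsilon$ on $E$.*

*Consequently, if $E_0,E_1$ are convex, $x_0,x_1>0$, and $\|A(f_1-f_0)\|>(x_0+x_1)\varepsilon$ for all $f_i\in E_i$, then some test has error probabilities at most $\Phi(-x_0)$ on $E_0$ and $\Phi(-x_1)$ on $E_1$.*

*Proof.* The case of empty sets is trivial. Otherwise, take $v$ in the direction of the point of least norm in the closure of $AE$. For the second claim, let $E=E_1-E_0$ and reject when $Y(v)>\sup_{f\in E_0}(v,Af)+x_0\varepsilon$. □

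**Lemma 2.** *Let $K_1,\dots,K_M\subset V$ be convex, $g_1,\dots,g_M\in H$, $w_1,\dots,w_M\ge0$ and $t>0$. Suppose that $\|B(f-f')\|\le w_m+w_l$ whenever $f\in K_m$, $f'\in K_l$ and $\|A(f-f')\|\le t\varepsilon$. Then there is an estimator $\hat T$ with values in $\operatorname{conv}\{g_1,\dots,g_M\}$ such that, for all $m$ and all $f\in K_m$,*

$$\mathbf P_f\big(\|\hat T-Bf\|>\|g_m-Bf\|+2w_m\big)\le Me^{-t^2/8}.$$

*Proof.* For $m<l$, the set

$$E_{ml}=\{e\in K_m-K_l:\ (g_m-g_l,Be)>(w_m+w_l)\|g_m-g_l\|\}$$

is convex, and $\|Ae\|>t\varepsilon$ on it. Let $v_{ml}=v_{lm}$ be the unit vector given by Lemma 1. Define

$$\hat K_m=\{f\in K_m:\ |Y(v_{ml})-(Af,v_{ml})|<t\varepsilon/2\ \text{ for all }l\ne m\}.$$

If $f\in K_m$, then $\mathbf P_f(f\notin\hat K_m)\le Me^{-t^2/8}$. If $f\in\hat K_m$ and $f'\in\hat K_l$ with $m<l$, then $|(v_{ml},A(f-f'))|<t\varepsilon$. Hence $f-f'\notin E_{ml}$, that is,

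$$(g_m-g_l,B(f-f'))\le(w_m+w_l)\|g_m-g_l\|. \tag{A.1}$$

If all the $\hat K_m$ are empty, put $\hat T=g_1$. Otherwise, keep only the indices with $\hat K_m\neq\emptyset$ and set

$$a_{ml}=\sup_{f\in\hat K_m}\big(\|g_l-Bf\|^2-\|g_m-Bf\|^2\big)-2w_m\|g_m-g_l\|.$$

By (A.1), $a_{ml}+a_{lm}\le0$, and in particular all entries are finite. Thus $\sum_{m,l}\pi_ma_{ml}\pi_l\le0$ for every probability vector $\pi$. By the minimax theorem for matrix games, there is a probability vector $p$ with $\sum_la_{ml}p_l\le0$ for all $m$. Choose the one of least Euclidean norm. This choice is measurable, since the entries are lower semicontinuous functions of finitely many variables $Y(v_{ml})$. Put $\hat T=\sum_lp_lg_l$.

Let $f\in\hat K_m$, and write $e_l=\|g_l-Bf\|$ and $\bar e^2=\sum_lp_le_l^2$. Then

$$\bar e^2-e_m^2\le2w_m\sum_lp_l\|g_m-g_l\|\le2w_m(\bar e+e_m).$$

It follows that $\|\hat T-Bf\|\le\bar e\le e_m+2w_m$. □

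**Lemma 3.** *Let $0<\lambda<1$, $0<\delta\le1/2$ and $N\ge2$. For every test $\varphi$ there is a test $\kappa$ such that, for all $f\in V$:*

*(a) $\mathbf P_f(\kappa>0)\le N^C\,\mathbf E_{\lambda f}\varphi$, where $C$ depends only on $\lambda$ and $\delta$;*

*(b) $\mathbf P_f(|\kappa-k|>\delta)\le1/N$ for some number $k=k(f)\in[0,1]$;*

*(c) $\mathbf P_f(\kappa<1)\le1/N$ whenever $\mathbf E_{\lambda f}\varphi\ge\delta$.*

*Proof.* Let $\mu=\sqrt{1-\lambda^2}$ and $p(y)=\mathbf E\varphi(\lambda y+\varepsilon\mu\xi')$, so that $\mathbf E_fp(Y)=\mathbf E_{\lambda f}\varphi$. By the Neyman–Pearson lemma,

$$\Phi^{-1}(p(y+\varepsilon v))\le\Phi^{-1}(p(y))+\|v\|/\mu,\qquad v\in\ell_2 .$$

Choose $\tau=C'\sqrt{\log N}$, with $C'=C'(\lambda,\delta)$ so large that

$$\Phi(-\tau)\le\delta/2,\qquad e^{-\mu^2\delta^2\tau^2/2}\le\min(1/N,\delta/4).$$

Let $S$ be $\Phi^{-1}(p(Y))$ truncated to $[-3\tau,0]$, and define $\kappa=\min\{1,\,3+S/\tau\}$. As a function of $\xi$, the statistic $S$ is $\mu^{-1}$-Lipschitz. Its median $s$ therefore satisfies

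$$\mathbf P_f(|S-s|>\delta\tau)\le\min(1/N,\delta/4). \tag{A.2}$$

This gives (b) with $k=\min\{1,3+s/\tau\}$. Part (a) is Markov's inequality, because $\kappa>0$ means that $p(Y)>\Phi(-3\tau)\ge N^{-C}$.

Under the hypothesis of (c), $\mathbf P_f(S\ge-\tau)\ge\mathbf P_f(p(Y)\ge\delta/2)\ge\delta/2$. By (A.2) this forces $s\ge-(1+\delta)\tau$. Using (A.2) again, we get $S\ge-2\tau$, and hence $\kappa=1$, with probability at least $1-1/N$. □

**Lemma 4.** *Suppose that for every center $z$ some test satisfies (2.2), and satisfies (2.3) with $\delta$ in place of $1/2$. Then $d(\Theta,C_\delta N)\le(1+\delta)d$.*

*Proof.* Let $\lambda=1/(1+\delta)$. Given $z$, apply Lemma 3, with $2$ in place of $N$, to the test with center $\lambda z$. The map $f\mapsto\lambda f$ sends each class into itself, and $\|B(\lambda f)-\lambda z\|=\lambda\|Bf-z\|$. So part (a) gives (2.2) with $C_\delta N$, and part (c) gives (2.3) at distance $d/\lambda$. □

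**Lemma 5.** *For every $N$-adaptive estimator $T$ there is an estimator $\tilde T$ such that $(\mathbf E_f\|\tilde T-Bf\|^4)^{1/4}\le2N\rho(\Theta)$ for all $f\in\Theta\in\mathcal F$.*

*Proof.* We may take $T$ non-randomized. Split $Y$ with $\lambda=1/2$ and put $\tilde T=2\,\mathbf E[T(Y_1)\mid Y]$. Let $F(x)=\|T(Af/2+\varepsilon x)-Bf/2\|$. Then

$$\|\tilde T-Bf\|\le2\,\mathbf E[F(\lambda\xi+\mu\xi')\mid\xi],$$

and $\mathbf EF^2(\xi)\le R^2(T,\Theta)$ since $f/2\in\Theta$. Hypercontractivity with $q=5$ completes the proof. □

## References

1. Bakry, D., Ledoux, M.: Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator, *Invent. Math.*, **123**, 259–281 (1996)
2. Birgé, L.: Model selection via testing: an alternative to (penalized) maximum likelihood estimators, *Ann. Inst. H. Poincaré Probab. Statist.*, **42**, 273–325 (2006)
3. Bogachev, V.I.: *Gaussian Measures*, AMS, Providence (1998)
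4. Bousquet, O., Kane, D., Moran, S.: The optimal approximation factor in density estimation, *Proc. 32nd Conference on Learning Theory* (2019)
5. Brown, L.D., Low, M.G.: A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.*, **24**, 2524–2535 (1996)
6. Cai, T.T., Low, M.G.: On adaptive estimation of linear functionals, *Ann. Statist.*, **33**, 2311–2343 (2005)
7. Cavalier, L., Golubev, G.K., Lepski, O., Tsybakov, A.B.: Block thresholding and sharp adaptive estimation in severely ill-posed inverse problems, *Theory Probab. Appl.*, **48**, 426–446 (2004)
8. Cavalier, L., Golubev, G.K., Picard, D., Tsybakov, A.B.: Oracle inequalities for inverse problems, *Ann. Statist.*, **30**, 843–874 (2002)
9. Cavalier, L., Tsybakov, A.B.: Sharp adaptation for inverse problems with random noise, *Probab. Theory Relat. Fields*, **123**, 323–354 (2002)
10. Donoho, D.L.: Statistical estimation and optimal recovery, *Ann. Statist.*, **22**, 238–270 (1994)
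11. Efroimovich, S.Yu., Pinsker, M.S.: Learning algorithm for nonparametric filtering, *Automation and Remote Control*, **11**, 1434–1440 (1984)
12. Fishburn, P.C.: Probabilistic social choice based on simple voting comparisons, *Rev. Econ. Stud.*, **51**, 683–692 (1984)
13. Goldenshluger, A.: A universal procedure for aggregating estimators, *Ann. Statist.*, **37**, 542–568 (2009)
14. Ingster, Yu.I., Sapatinas, T., Suslina, I.A.: Minimax signal detection in ill-posed inverse problems, *Ann. Statist.*, **40**, 1524–1549 (2012)
15. Johnstone, I.M., Paul, D.: Adaptation in some linear inverse problems, *Stat*, **3**, 187–199 (2014)
16. Juditsky, A., Nemirovski, A.: Aggregating estimates by convex optimization, *Math. Stat. Learn.*, **5**, 55–116 (2022)
17. Klemelä, J., Tsybakov, A.B.: Sharp adaptive estimation of linear functionals, *Ann. Statist.*, **29**, 1567–1600 (2001)
18. Klemelä, J., Tsybakov, A.B.: Exact constants for pointwise adaptive estimation under the Riesz transform, *Probab. Theory Relat. Fields*, **129**, 441–467 (2004)
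19. Korostelev, A.P., Tsybakov, A.B.: *Minimax Theory of Image Reconstruction*, Springer, New York (1993)
20. Lepski, O.V.: On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.*, **35**, 454–466 (1990)
21. Lepski, O.V., Spokoiny, V.G.: Optimal pointwise adaptive methods in nonparametric estimation, *Ann. Statist.*, **25**, 2512–2546 (1997)
22. Li, H., Werner, F.: Adaptive minimax optimality in statistical inverse problems via SOLIT – Sharp Optimal Lepskii-Inspired Tuning, arXiv:2304.10356 (2023)
23. Natterer, F.: *The Mathematics of Computerized Tomography*, Teubner, Stuttgart (1986)
24. Nelson, E.: The free Markoff field, *J. Funct. Anal.*, **12**, 211–227 (1973)
25. Nemirovski, A.: *Topics in Non-Parametric Statistics*, Lecture Notes in Mathematics, v. 1738, Springer, Berlin (2000)
26. Pinsker, M.S.: Optimal filtering of square integrable signals in Gaussian white noise, *Problems of Information Transmission*, **16**, 120–133 (1980)
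27. Tsybakov, A.B.: Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes, *Ann. Statist.*, **26**, 2420–2469 (1998)
28. Tsybakov, A.B.: On the best rate of adaptive estimation in some inverse problems, *C. R. Acad. Sci. Paris, Sér. I*, **330**, 835–840 (2000)
29. Tsybakov, A.B.: *Introduction to Nonparametric Estimation*, Springer, New York (2009)
30. Zhang, C.-H.: General empirical Bayes wavelet methods and exactly adaptive minimax estimation, *Ann. Statist.*, **33**, 54–100 (2005)
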